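# A Fixed Prior Can Replace Lookahead in Bayesian Optimization, up to a Logarithmic Factor in Value and a Polynomial Increase in Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

πBO steers Bayesian optimization (BO) by multiplying a myopic acquisition function with a prior over the search space. We ask how much of optimal, non-myopic BO such a prior can express. Consider any centered Gaussian process on a finite set, with variances at most one and some increment of variance at least one. Let $V_n$ be the best expected objective value that any policy can reach from $n$ exact, adaptively chosen linear measurements. We prove that there are a prior and a scalar parameter, depending only on the kernel and $n$, with which one explicit prior-weighted sampling rule reaches $\Omega(V_n/\log n)$ from $O(n^7)$ function values with unit noise. The constants depend on neither the kernel nor the size or dimension of the domain. The proof yields analogues of the Sudakov and Dudley inequalities for optimization under a budget. We also show that $b\ge\log 2$ nats of arbitrary expert advice add at most a constant times the value of being told the best point on a shortlist of at most $e^b$ points. Our priors are shown to exist; we give no efficient way to compute them.

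## 1 Introduction

Bayesian optimization has an optimal policy, the solution of a dynamic program over all future observations. This policy is rarely computable, so practitioners use myopic acquisition functions and often guide them with a prior over promising configurations (Souza et al., 2021).

A particularly simple method of this kind is πBO (Hvarfner et al., 2022), which multiplies the acquisition function by a power of the prior. Its analysis aims to show that the prior does no asymptotic harm. Its authors leave non-myopic methods aside, because these may prefer to evaluate points that nobody expects to be good. Later work admits other kinds of knowledge, such as preferences and beliefs about the optimal value (Hvarfner et al., 2024).

This leaves open how much is lost by using only a prior and a myopic rule. The loss could plausibly be large. An optimal policy is a decision tree, and it may take a measurement solely to decide what to measure much later. A prior is a single distribution, fixed before any data arrive.

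We show that, with polynomially more evaluations, the loss is at most logarithmic in the budget. The result matters in large domains, where the global optimum is out of reach and the best policy is the natural benchmark. There, the best policy can reach a value of order $\sqrt n$ while Expected Improvement (EI) reaches only $O(\sqrt{\log n})$, even with polynomially many evaluations.

**Our contributions** Section 2 fixes the setting, a centered and normalized Gaussian process on a finite set. In this setting:

1. We give a prior-weighted sampling rule (Sections 3.1 and 3.2). For a suitable prior and parameter, it attains an $\Omega(1/\log n)$ fraction of the optimal value of $n$ linear measurements, using $O(n^7)$ noisy evaluations (Theorem 1).
2. We characterize that optimal value, up to a logarithmic factor and a polynomial change of budget, by the number of locations among which a planted bump can be identified (Theorem 2).
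3. We bound what arbitrary expert advice can add at any budget (Theorem 3). It follows that priors are a near-optimal format for advice, with the same two losses (Corollary 1).

## 2 Background and Related Work

### 2.1 Black-box Optimization

We maximize a centered Gaussian process (GP) $f$ with kernel $k$ on a finite set $\mathcal X$. Write

$$f(x)=\langle\theta,\phi(x)\rangle,\qquad \theta\sim\mathcal N(0,I_d),$$

and call this law $P$. Throughout, we assume

$$\|\phi(x)\|\le1\ \text{ for all }x,\qquad \|\phi(x)-\phi(x')\|\ge1\ \text{ for some }x,x'. \tag{1}$$

For a kernel of unit variance, this says that some two points have correlation at most $1/2$. Logarithms are natural, and $c,C$ denote positive universal constants.

An *evaluation* at $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. Other noise levels reduce to this one by adding noise or averaging repeats. A *probe* at $u\in\mathbb R^d$ returns $\langle\theta,u\rangle$ exactly. Probes cover function values and any jointly Gaussian derivatives, integrals or lower fidelities. An *$n$-probe policy* makes at most $n$ adaptive, possibly randomized probes and returns a point $\hat x$.

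**Black-box Optimization with Advice** *Advice* is a random variable $Z$ that the policy sees in advance. Define

$$V_{n,b}=\sup\{\mathbb E f(\hat x):\ n\text{-probe policies with advice } Z,\ I(Z;\theta)\le b\},\qquad V_n=V_{n,0}.$$

Thus $V_n$ is at least the Bayes-optimal value of $n$ evaluations, with or without noise. We have $1/3\le V_n\le\sqrt n$ (Appendix A.1), so

$$L_n:=\log(en/V_n^2)\quad\text{satisfies}\quad 1\le L_n\le\log(25n).$$

A *prior* is any probability distribution $\pi$ on $\mathcal X$. It may vanish at some points, and it need not be the law of the maximizer.

### 2.2 Bayesian Optimization

**Model** Let $m_t$ and $k_t$ be the posterior mean and covariance under $P$ given the data $\mathcal D_t=(x_i,y_i)_{i\le t}$, and let $s_t^2(x)=k_t(x,x)$. Put

$$\xi_t=\frac{y_t-m_{t-1}(x_t)}{\sqrt{1+s_{t-1}^2(x_t)}},\qquad c_t(x)=\frac{k_{t-1}(x,x_t)}{\sqrt{1+s_{t-1}^2(x_t)}}. \tag{2}$$

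Then $m_t=m_{t-1}+c_t\xi_t$ and $s_t^2=s_{t-1}^2-c_t^2$. Under $P$, the residual $\xi_t$ is standard normal and independent of $(\mathcal D_{t-1},x_t)$. We write $\Phi$ for its distribution function.

**Acquisition Functions** Many myopic acquisition functions, including EI, are posterior expectations of a utility of $f(x)$. We use the normalized exponential utility with parameter $\lambda>0$:

$$\alpha(x,\mathcal D_t)=\frac{\mathbb E[e^{\lambda f(x)}\mid\mathcal D_t]}{\mathbb E\,e^{\lambda f(x)}}=\prod_{i\le t}\exp\Big(\lambda c_i(x)\xi_i-\tfrac12\lambda^2c_i(x)^2\Big). \tag{3}$$

### 2.3 Related Work

**Priors over the Optimum** Hvarfner et al. (2022) and Giroux et al. (2026) study the convergence of weighted acquisition functions. Hennig et al. (2026) quantify how an informative prior lowers the cost of best-arm identification. Our benchmark is instead the best policy for the given kernel.

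**Guarantees in Large Domains** The closest result is that of Wüthrich et al. (2021). With $N$ exact evaluations, their symmetrized EI and upper confidence bound (UCB) rules attain a fraction of about $\sqrt{\log N/\log|\mathcal X|}$ of $\mathbb E\max f$, for every kernel. This is tight against the global maximum, but the guaranteed value never exceeds $\sqrt{2\log N}$. They also show that the problem is not adaptively submodular, so the usual greedy guarantee does not apply. Contal and Vayatis (2016) use chaining to bound regret against the global maximum. Addario-Berry and Maillard (2020) determine the efficiently reachable value for a particular family of tree-indexed processes.

**Information and Gaussian Suprema** Liu (2025) relates $\mathbb E\max f$ to rate-distortion integrals, and Zadik (2026) relates it to estimation in a planted Gaussian model. Our Lemma 4 is a causal relative of these results. It draws on directed information (Massey, 1990) and sequential chaining (Rakhlin et al., 2015).

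**Other Ideas We Use** Our update is a discrete form of stochastic localization (Eldan, 2013), with a quantile transform reminiscent of posterior matching (Shayevitz and Feder, 2011). The Frobenius norm estimate in Lemma 2 follows Russo and Van Roy (2016). Random tree codes come from sequential decoding (Wozencraft, 1957). Theorem 3 runs Talagrand's (1996) transport online, in the spirit of Etesami et al. (2020). Its $\sqrt{2b}$ bound without probes is due to Russo and Zou (2016).

What we add is a comparison with the optimal adaptive policy that is uniform over kernels and has no dependence on $|\mathcal X|$. The main new step extracts a fixed prior from an arbitrary policy.

## 3 Methodology

Our rule keeps the product form of πBO. It samples from the product instead of maximizing it, and it recalibrates the observations instead of decaying the prior.

### 3.1 Prior-weighted Sampling

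Let $Q_{\pi,\lambda}$ be the *planted model*

$$X\sim\pi,\qquad\theta\mid X\sim\mathcal N(\lambda\phi(X),I_d).$$

Here the objective is a GP draw plus a bump $\lambda k(\cdot,X)$. Given $X=x$, its density relative to $P$ is $e^{\lambda f(x)}/\mathbb E e^{\lambda f(x)}$. By Bayes' rule,

$$Q_{\pi,\lambda}(X=x\mid\mathcal D_t)\ \propto\ \pi(x)\,\alpha(x,\mathcal D_t). \tag{4}$$

The prior-weighted acquisition function is therefore a posterior distribution. *Prior-weighted sampling* draws the next point from it.

### 3.2 Recalibrated Prior-weighted Sampling

The actual objective has law $P$ and contains no planted bump. We therefore replace each residual by the number at the same quantile of the planted model's prediction, and use that number in (3).

> **Algorithm 1** Recalibrated prior-weighted sampling
>
> **Input:** prior $\pi_0=\pi$, parameter $\lambda$, budget $N$.
>
> **For** $t=1,\dots,N$:
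>
> 1. Draw $x_t\sim\pi_{t-1}$, evaluate it, and compute $\xi_t$ and $c_t$ by (2).
> 2. Set $\eta_t=F_t^{-1}(\Phi(\xi_t))$, where $F_t(z)=\sum_x\pi_{t-1}(x)\,\Phi(z-\lambda c_t(x))$.
> 3. Set $\pi_t(x)\propto\pi_{t-1}(x)\exp\big(\lambda c_t(x)\eta_t-\tfrac12\lambda^2c_t(x)^2\big)$.
>
> **Return** a maximizer $\hat x$ of $m_N$ on the support of $\pi$.

The algorithm does no planning. Step 2 makes $(\pi_t)$ a martingale under $P$, so each evaluated point has marginal law $\pi$.

### 3.3 Theoretical Analysis

All statements assume the setting of Section 2.1, including (1). Proofs are in Appendix A.

**Theorem 1.** *For every $n\ge16$ there are a prior $\pi$ and a parameter $\lambda\in(0,n]$, depending only on the kernel and $n$, such that Algorithm 1 with any budget $N\ge2592\,n^7$ satisfies*

$$\mathbb E f(\hat x)\ \ge\ \frac{V_n}{C L_n}\ \ge\ \frac{V_n}{C\log(25n)}.$$

The prior contains no information about the realized objective, so its only role is to stand in for lookahead. When $V_n$ is of the largest possible order $\sqrt n$, the loss is a constant factor.

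The priors that work have a simple description. Call $S\subseteq\mathcal X$ *$(p,\lambda)$-identifiable* if one $p$-probe policy returns $x$ with probability at least $3/4$ whenever $x\in S$ and $\theta\sim\mathcal N(\lambda\phi(x),I_d)$. Let $M_p(\lambda)$ be the largest size of such a set, and put

$$W_p=\sup_{\lambda>0}\frac{\log M_p(\lambda)}{\lambda}.$$

**Theorem 2.**

*(a) If $S$ is $(p,\lambda)$-identifiable, $\pi$ is uniform on $S$ and $N\ge2592\,\lambda^4p$, then Algorithm 1 satisfies $\mathbb E f(\hat x)\ge\log|S|/(7\lambda)$.*

*(b) For every $n\ge16$,*

$$\tfrac17W_n\ \le\ V_n\ \le\ C L_n\,W_{n^3}.$$

In (a), the algorithm is not told how to identify $S$. In (b), the numbers $M_p(\lambda)$ play the role that packing numbers play for $\mathbb E\max f$. The lower bound is a budgeted Sudakov inequality. The upper bound comes from a sum over scales, Eq. (9), which is a budgeted Dudley inequality.

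We next allow advice that does carry information about $f$. Let

$$A_b=\max_{1\le|S|\le e^b}\ \mathbb E\max_{x\in S}f(x).$$

This is the value obtained, without any measurement, when an expert names the best point of an agreed shortlist.

**Theorem 3.** *For all $n\ge1$ and $b\ge0$, we have $V_{n,b}\le V_n+\sqrt{2b}$. If $b\ge\log2$, then also*

$$\max(V_n,A_b)\ \le\ V_{n,b}\ \le\ V_n+CA_b.$$

The advice may describe gradients, preferences or where to measure next. Whatever the budget, the gain is at most a constant times what the same amount of advice can achieve alone.

**Corollary 1.** *For all $n\ge16$ and $b\ge0$ there are a parameter $\lambda$ and a possibly random prior $\pi$ with $I(\pi;\theta)\le b$ such that Algorithm 1 with any $N\ge2592\,n^7$ satisfies $\mathbb E f(\hat x)\ge V_{n,b}/(CL_n)$.*

The corollary compares formats of advice at equal information. It does not convert a particular expert's advice into a prior.

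## 4 Results

We illustrate the theorems on two examples, both treated analytically.

### 4.1 Comparison against Standard Approaches

Fix $n\ge16$ and $N=2592\,n^7$. Let $\mathcal X=\mathcal X_1\cup\mathcal X_2$. The set $\mathcal X_1$ has more than $N$ points, with independent standard normal values. On $\mathcal X_2=\{\pm1\}^n$, let $f(x)=\langle\theta',x\rangle/(2\sqrt n)$ for an independent standard Gaussian vector $\theta'$. Probing the coordinates of $\theta'$ gives $V_n\ge\sqrt n/3$. Hence $L_n=O(1)$, and Theorem 1 gives value $\Omega(\sqrt n)$.

Now consider any rule that always maximizes a function of $(m_t(x),s_t(x))$ that is strictly increasing in its second argument, such as EI or UCB. An unvisited point of $\mathcal X_1$ has the pair $(0,1)$. Every point of $\mathcal X_2$ has the pair $(0,1/2)$ until $\mathcal X_2$ is visited, so the rule never visits it. The distinct points it visits have independent standard normal values, and all other points have posterior mean zero. Its value is thus at most $\sqrt{2\log(N+1)}=O(\sqrt{\log n})$.

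The same upper bound holds, on every kernel, for the best of $N$ independent draws from a fixed prior. The updates in Algorithm 1 are therefore essential.

### 4.2 Tightness of the Characterization

Let $\mathcal X=\{\pm1\}^n$ and $\phi(x)=(x_j/(2j))_{j\le n}$. Then $V_n\ge\frac13\log n$. Let $X$ be uniform on a $(p,\lambda)$-identifiable set $S$. Fact 5 below and the Gaussian capacity formula give, in the planted model,

$$\frac{\log|S|}{13}\le I(X;\theta)\le\frac12\sum_{j\ge1}\log\Big(1+\frac{\lambda^2}{4j^2}\Big)\le\frac12\int_0^\infty\log\Big(1+\frac{\lambda^2}{4u^2}\Big)du\le\lambda.$$

So $W_p\le13$ for every $p$, and the logarithm in Theorem 2(b) cannot be removed. We do not claim that it is necessary in Theorem 1.

## 5 Conclusion and Future Work

For centered GPs satisfying (1), a fixed prior and a myopic sampling rule recover the value of optimal lookahead, up to a logarithmic factor and a polynomial increase in budget.

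The result has three limitations. It concerns the value gained over the prior mean, and gives no regret rate near the global optimum. It applies to Algorithm 1, not to the maximization rule of πBO. Finally, the prior is extracted from a near-optimal policy, so the cost of planning moves offline but does not disappear. Finding good priors efficiently and lowering the exponent $7$ are natural next steps.

## 6 Reproducibility

The paper contains no experiments. Appendix A gives complete proofs, using standard information inequalities and the published results stated there.

## A Proofs

Lemmas 1 and 2 show that an identifiable set gives a good prior. Lemmas 3 to 5 show that a good policy gives a large identifiable set.

### A.1 Preliminaries

We use the following known facts.

1. **I-MMSE** (Guo et al., 2005). If $a$ is bounded and $Y=\lambda a+\zeta$ with an independent standard normal $\zeta$, then $I(a;Y)\ge\frac{\lambda^2}2\mathbb E(a-\mathbb E[a\mid Y])^2$. Indeed, $I(a;Y)$ is half the integral of the nonincreasing minimum mean-square error over signal-to-noise ratios in $[0,\lambda^2]$.
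2. **Reverse hypercontractivity** (Borell, 1982). If $\zeta',w$ are independent standard Gaussian vectors and $\zeta=\frac12\zeta'+\frac{\sqrt3}2w$, then $\Pr(\zeta\in E,\zeta'\in E')\ge\Pr(\zeta\in E)^2\Pr(\zeta'\in E')^2$ for all Borel sets $E,E'$.
3. **Transportation** (Talagrand, 1996). If $\xi$ is standard normal, $T$ is nondecreasing and $T(\xi)\sim\nu$, then $\mathbb E(T(\xi)-\xi)^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.
4. **Sudakov minoration** (Ledoux and Talagrand, 1991). If the vectors $\phi(x)$, $x\in S$, have pairwise distances at least $r$, then $\mathbb E\max_Sf\ge cr\sqrt{\log|S|}$.
5. **Fano's inequality.** If $X$ is uniform on $m\ge2$ points and can be recovered from $Y$ with probability at least $2/3$, then $I(X;Y)\ge\mathrm{kl}(\frac23\|\frac1m)\ge\frac1{13}\log m$, where $\mathrm{kl}$ is the binary divergence. The last step is a direct calculation for $m=2,3$. For $m\ge4$, use $\mathrm{kl}(\frac23\|\frac1m)\ge\frac23\log m-\log2$.

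Padding $\theta$ with unused coordinates leaves $V_n$ and $M_p(\lambda)$ unchanged and cannot decrease $V_{n,b}$. We may therefore take $d$ to exceed the probe budget. By Gram–Schmidt, we may assume that an $n$-probe policy uses exactly $n$ orthonormal probes $e_1,\dots,e_n$, with redundant probes replaced by new directions.

If $\theta\sim\mathcal N(u,I_d)$ and there is no advice, the answer $\xi_t=\langle\theta,e_t\rangle$ has law $\mathcal N(\langle u,e_t\rangle,1)$ given the past. Under $P$, the posterior mean of $\theta$ is $\sum_t\xi_te_t$. Hence

$$\mathbb E f(\hat x)=\mathbb E\sum_{t\le n}\langle\phi(\hat x),e_t\rangle\,\xi_t. \tag{5}$$

Cauchy–Schwarz gives $V_n\le\sqrt n$. Probing the difference of the two vectors in (1) gives $V_n\ge\frac12\mathbb E|\xi_1|>1/3$.

### A.2 From Information to Value

Let $\mathcal N(\mu_t,\Sigma_t)$ be the posterior of $\theta$ under $P$ after $t$ evaluations. Under $Q_{\pi,\lambda}$,

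$$\theta\mid(\mathcal D_t,X)\sim\mathcal N(\mu_t+\lambda\Sigma_t\phi(X),\Sigma_t). \tag{6}$$

Consequently $\xi_t=\lambda c_t(X)+\zeta_t$, where $\zeta_t$ is standard normal and independent of $(X,\mathcal D_{t-1},x_t)$. The same residual formula holds for orthonormal probes, with $c_t(x)=\langle\phi(x),e_t\rangle$.

Take any rule that chooses evaluations, or orthonormal probes, from its past choices and residuals. Its *recalibrated version* runs Steps 2 and 3 of Algorithm 1 and passes $\eta_t$ to the rule in place of $\xi_t$. It returns a maximizer of $m_N$ on the support of $\pi$. Algorithm 1 is the recalibrated version of prior-weighted sampling.

**Lemma 1.** *Let $I_N$ be the mutual information between $X$ and the $N$-step transcript of a rule run under $Q_{\pi,\lambda}$. Its recalibrated version, run under $P$, satisfies $\mathbb E f(\hat x)\ge2I_N/\lambda$.*

*Proof.* We begin with a scalar inequality. Let $U$ take finitely many values, and let $\eta=U+\zeta$ with an independent standard normal $\zeta$. Let $F$ be the distribution function of $\eta$, and put $H=\Phi^{-1}\circ F$. Then $\xi=H(\eta)$ is standard normal. We claim that

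$$\mathbb E[U\xi]\ge2I(U;\eta). \tag{7}$$

The map $H$ is smooth, $H'>0$, and $|H(z)-z|\le\max|U|$. The function $\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $F'(z)=\mathbb E\,\Phi'(z-U)\le\Phi'(H(z))$. Since $F'=\Phi'(H)H'$, we obtain $H'\le1$. The same identity gives, in terms of differential entropies,

$$I(U;\eta)=h(\eta)-h(\zeta)=-\mathbb E\log H'(\eta).$$

Gaussian integration by parts, once in $\xi$ and once in $\zeta$, yields

$$\mathbb E[U\xi]=\mathbb E[\xi H^{-1}(\xi)]-\mathbb E[\zeta H(U+\zeta)]=\mathbb E\big[1/H'(\eta)-H'(\eta)\big].$$

Now (7) follows from $1/a-a\ge-2\log a$ on $(0,1]$.

In the recalibrated run, $\eta_t$ has conditional distribution function $F_t$. By induction, its choices and the $\eta_t$ have the same joint law as the original rule's choices and residuals under $Q_{\pi,\lambda}$. Step 3 is the Bayes update in that model, so $(\pi_t)$ is a martingale. Therefore

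$$\mathbb E f(\hat x)\ge\mathbb E\sum_x\pi_N(x)m_N(x)=\sum_{t\le N}\mathbb E\Big[\xi_t\sum_x\pi_t(x)c_t(x)\Big].$$

Condition on the past and on the $t$-th choice. Take $U=\lambda c_t(X')$ with $X'\sim\pi_{t-1}$. Then $\lambda\sum_x\pi_t(x)c_t(x)=\mathbb E[U\mid\eta=\eta_t]$ and $\xi_t=H(\eta_t)$. By (7), the $t$-th term is at least $2/\lambda$ times the conditional information gained about $X$ at step $t$ under $Q_{\pi,\lambda}$. The chain rule completes the proof. ∎

### A.3 Sampling Identifies the Planted Point

**Lemma 2.** *Suppose that a $p$-probe policy returns $X$ with probability $q$ under $Q_{\pi,\lambda}$. Then $X$ can be recovered from $N$ steps of prior-weighted sampling under $Q_{\pi,\lambda}$ with probability at least $q-\frac\lambda2(2p/N)^{1/4}$.*

*Proof.* Here $\pi_t$ denotes the posterior (4). Put

$$\psi_t(x)=\Sigma_t^{1/2}\phi(x),\qquad B_t=\sum_x\pi_t(x)\psi_t(x)\psi_t(x)^\top.$$

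Given $\mathcal D_t$, the points $X$ and $x_{t+1}$ are independent with law $\pi_t$. Thus

$$\mathbb E[c_{t+1}(X)^2\mid\mathcal D_t]\ge\tfrac12\sum_{x,x'}\pi_t(x)\pi_t(x')k_t(x,x')^2=\tfrac12\|B_t\|_F^2.$$

Since $\sum_tc_t(X)^2\le s_0^2(X)\le1$, some $t<N$ has $\mathbb E\|B_t\|_F^2\le2/N$.

Fix this $t$, run the probe policy on the same $\theta$, and condition on $\mathcal D_t$. Write $\theta=\mu_t+\Sigma_t^{1/2}\vartheta$. The policy is then a $p$-probe policy for $\vartheta$. By (6), $\vartheta\sim\mathcal N(\lambda\psi_t(x),I_d)$ given $X=x$. Let $R_x$ be the resulting law of the policy's transcript, including its private randomness. Let $R$ be that law when $\vartheta\sim\mathcal N(0,I_d)$.

Let $\Pi$ project onto the span of the probes of $\vartheta$, so that $\|\Pi\|_F\le\sqrt p$. The chain rule for orthonormalized probes gives $\mathrm{KL}(R\|R_x)=\frac{\lambda^2}2\mathbb E_R\|\Pi\psi_t(x)\|^2$. As $R$ does not depend on $x$,

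$$\sum_x\pi_t(x)\,\mathrm{KL}(R\|R_x)=\tfrac{\lambda^2}2\,\mathbb E_R\operatorname{tr}(\Pi B_t)\le\tfrac{\lambda^2}2\sqrt p\,\|B_t\|_F.$$

Also $\sum_x\pi_t(x)R(\hat x=x)\le\max_x\pi_t(x)$. Pinsker's and Jensen's inequalities now give

$$\sum_x\pi_t(x)R_x(\hat x=x)\le\max_x\pi_t(x)+\tfrac\lambda2p^{1/4}\|B_t\|_F^{1/2}.$$

Taking expectations, $q\le\mathbb E\max_x\pi_t(x)+\frac\lambda2(2p/N)^{1/4}$. The first term is the probability that the mode of $\pi_t$ equals $X$. ∎

### A.4 From Value to Predictability

Fix $n\ge16$ and write $[n]=\{1,\dots,n\}$. A *tree* assigns to each path $\omega\in[n]^n$ a point $x(\omega)$ and orthonormal vectors $e_1(\omega),\dots,e_n(\omega)$, where $e_t$ depends only on $\omega_{<t}$. Put $a_t=\langle\phi(x(\omega)),e_t(\omega)\rangle$, so that $\sum_ta_t^2\le1$.

Cut the real line into $n$ intervals of standard Gaussian measure $1/n$. Let $\chi(i)$ be the Gaussian conditional mean on the $i$-th interval, and put $\chi_t=\chi(\omega_t)$. The *score* of the tree is $\mathbb E\sum_ta_t\chi_t$ for uniform $\omega$.

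**Lemma 3.** *For every $v<V_n$, some tree has score at least $v-2\sqrt{\log n}$.*

*Proof.* Take a policy of value at least $v$, in the form (5). Write $\Phi(\xi_t)=(\omega_t-1+u_t)/n$ with $\omega_t\in[n]$ and $u_t\in[0,1)$. The variables $\omega_t,u_t$ are uniform, mutually independent, and independent of the policy's private randomness.

By Cauchy–Schwarz, replacing $\xi_t$ by $\chi_t$ in (5) costs at most the square root of

$$n\,\mathbb E(\xi_1-\chi_1)^2=\sum_i\operatorname{Var}(\xi_1\mid\omega_1=i).$$

A standard normal conditioned on an interval has variance at most $1$. For an interval of length $l$, the variance is thus at most $\min(1,l^2/4)\le l/2$. The bounded intervals have total length at most $2\sqrt{2\log n}$. The sum is therefore at most $2+\sqrt{2\log n}\le4\log n$.

Finally, fix the $u_t$ and the private randomness at values for which the conditional expectation of $\sum_t\langle\phi(\hat x),e_t\rangle\chi_t$ is at least its mean. The policy becomes a tree. ∎

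Given a tree and $\lambda>0$, let $Y_t=\lambda a_t+\zeta_t$ with independent standard normal noise. Define

$$J(\lambda)=\sum_{t\le n}I(\omega_t;Y_{\le t}\mid\omega_{<t}).$$

This measures how well noisy probes of a bump at the final point predict the next branch of the path.

**Lemma 4.** *Let $\lambda_0>0$ and $\lambda_j=2^j\lambda_0$ for $0\le j\le K$. The score of any tree is at most*

$$\frac{\lambda_0}2+\frac n{2\lambda_K}+3\sum_{j=0}^K\frac{J(\lambda_j)}{\lambda_j}.$$

*Proof.* Apply the chain rule to the sequence $Y_1,\omega_1,\dots,Y_n,\omega_n$, which determines $\omega$. It expresses the entropy of $\omega$ as

$$\sum_tI(\omega;Y_t\mid\omega_{<t},Y_{<t})+\sum_t\mathrm H(\omega_t\mid\omega_{<t},Y_{\le t}).$$

That entropy also equals $\sum_t\mathrm H(\omega_t\mid\omega_{<t})$. Hence

$$J(\lambda)=\sum_tI(\omega;Y_t\mid\omega_{<t},Y_{<t}). \tag{8}$$

Couple the observations $Y^j$ at the levels $\lambda_j$ by starting from $Y^K$ and setting $Y^{j-1}=\frac12Y^j+\frac{\sqrt3}2w^j$, with fresh standard Gaussian vectors $w^j$. Let $\mathcal G_t^j$ be generated by $\omega_{<t}$ and $Y^0_{\le t},\dots,Y^j_{\le t}$. These σ-fields increase with $j$. The law of $\omega$ given $\mathcal G_t^j$ is its law given $(\omega_{<t},Y^j_{\le t})$. Put

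$$a_t^j=\mathbb E[a_t\mid\mathcal G_t^j],\qquad\chi_t^j=\mathbb E[\chi_t\mid\mathcal G_t^j],\qquad J_j=J(\lambda_j).$$

In this proof, use the inner product $(u,v)=\mathbb E\sum_tu_tv_t$ on random sequences, and its norm. Fact 1, applied conditionally, and (8) give $\|a-a^j\|^2\le2J_j/\lambda_j^2$. By Pythagoras, the same bound holds for $\|a^{j+1}-a^j\|^2$.

Jensen's inequality gives $\mathbb E e^{s\chi_t}\le e^{s^2/2}$ for all $s$. By the variational formula for divergence, every law $\nu$ on $[n]$ therefore satisfies $(\mathbb E_\nu\chi)^2\le2\,\mathrm{KL}(\nu\|\text{uniform})$. Applying this to the law of $\omega_t$ given $\mathcal G_t^j$ yields $\|\chi^j\|^2\le2J_j$.

Since $\|a^0\|\le1$ and $\|\chi\|^2\le n$, the score satisfies

$$\begin{aligned}(a,\chi)&=(a^0,\chi^0)+\sum_{j=1}^K(a^j-a^{j-1},\chi^j)+(a-a^K,\chi)\\&\le\sqrt{2J_0}+\sum_{j=1}^K\frac{2\sqrt{J_{j-1}J_j}}{\lambda_{j-1}}+\frac{\sqrt{2nJ_K}}{\lambda_K}.\end{aligned}$$

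By the arithmetic-geometric mean inequality, the three kinds of terms are at most

$$\frac{\lambda_0}2+\frac{J_0}{\lambda_0},\qquad\sqrt2\Big(\frac{J_{j-1}}{\lambda_{j-1}}+\frac{J_j}{\lambda_j}\Big),\qquad\frac n{2\lambda_K}+\frac{J_K}{\lambda_K},$$

respectively. Summing proves the lemma. ∎

### A.5 From Predictability to an Identifiable Set

The predictor behind $J$ is told the correct path so far. A policy is not, and after one wrong turn its probes may be useless. We remove this help by thinning the tree at random.

**Lemma 5.** *For every tree and every $\lambda>0$,*

$$J(\lambda)\le13\log M_{n^3}(2\lambda)+65\log n.$$

*Proof.* For a path $v$ and a vector $y$, define through Bayes' formula

$$\rho_t(v,y)=n\Pr(\omega_t=v_t\mid\omega_{<t}=v_{<t},\,Y_{\le t}=y_{\le t}),\qquad R_{s,t}=\prod_{s<i\le t}\rho_i.$$

The factor $\rho_t$ depends only on $(v_{\le t},y_{\le t})$, lies in $(0,n]$, and has average $1$ over $v_t$. Moreover, $J(\lambda)=\mathbb E\log R_{0,n}(\omega,Y)$.

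*Step 1: a schedule that does not depend on the noise.* Call an interval $(s,t]$ *good* for $\omega$ if

$$\Pr\big(R_{s,t}(\omega,Y)\ge n^{12}\mid\omega\big)\ge n^{-3}.$$

Let $g(\omega)$ be the largest $g$ for which there are times $0=t_0<\dots<t_g\le n$ with every $(t_{j-1},t_j]$ good. There are at most $n^2$ intervals. So, given $\omega$, with probability at least $1-1/n$ every interval with $R_{s,t}\ge n^{12}$ is good.

Scan the factors from left to right, and cut whenever the product since the last cut reaches $n^{12}$. Every piece, including the unfinished last one, has product at most $n^{13}$. On the event above, there are at most $g(\omega)$ finished pieces. Off that event, $\log R_{0,n}\le n\log n$. With $\ell=\lfloor\mathbb Eg\rfloor$, it follows that

$$J(\lambda)\le13(\mathbb Eg+1)\log n+\log n\le13(\ell+3)\log n.$$

It therefore suffices to prove $M_{n^3}(2\lambda)\ge n^{\ell-2}$, and we may assume $\ell\ge3$.

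From $\ell\le\mathbb Eg\le\ell-1+n\Pr(g\ge\ell)$ we get $\Pr(g\ge\ell)\ge1/n$. There are at most $n^\ell$ schedules $t_1<\dots<t_\ell$. Fix one for which the set $\Omega$ of paths having all $\ell$ intervals good satisfies $\Pr(\omega\in\Omega)\ge n^{-\ell-1}$.

*Step 2: a test for each block.* Given $\theta$ and a prefix $v\in[n]^{t_j}$, set

$$y_i=\tfrac12\langle\theta,e_i(v)\rangle+\tfrac{\sqrt3}2w_i\qquad(i\le t_j),$$

where $w$ is an auxiliary standard Gaussian vector. Say that $v$ *passes* if

$$\Pr\nolimits_w\big(R_{t_{j-1},t_j}(v,y)\ge n^{12}\big)\ge n^{-8}.$$

Passing is a deterministic function of the answers to the probes along $v$. The test has two properties.

(i) *If $\omega\in\Omega$ and $\theta\sim\mathcal N(2\lambda\phi(x(\omega)),I_d)$, then $\omega_{\le t_j}$ fails with probability at most $n^{-2}$.*

Here $\langle\theta,e_i(\omega)\rangle=2\lambda a_i+\zeta_i'$ with $\zeta'$ standard Gaussian. Thus $y=\lambda a+\zeta$, where $\zeta=\frac12\zeta'+\frac{\sqrt3}2w$. Let $E$ be the set of $\zeta$ for which $R_{t_{j-1},t_j}\ge n^{12}$. It has probability at least $n^{-3}$, since the interval is good. Let $E'$ be the set of $\zeta'$ for which the test fails, and let $\delta$ be its probability. Fact 2 and the definition of failure give

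$$n^{-6}\delta^2\le\Pr(\zeta\in E,\zeta'\in E')\le n^{-8}\delta.$$

Hence $\delta\le n^{-2}$.

(ii) *For any fixed $\theta$ and any fixed prefix of length $t_{j-1}$, a uniform extension to length $t_j$ passes with probability at most $n^{-4}$.*

Fix $w$ as well. Since $y_{\le i}$ depends only on $v_{<i}$, we can average over the new symbols from last to first and obtain $\mathbb E_vR_{t_{j-1},t_j}=1$. Hence $\Pr_{v,w}(R_{t_{j-1},t_j}\ge n^{12})\le n^{-12}$. A second use of Markov's inequality bounds the probability of passing by $n^{-12}/n^{-8}$.

*Step 3: a random tree code.* Take a complete $n^2$-ary tree of depth $\ell$. Label each edge at level $j$ with an independent uniform block in $[n]^{t_j-t_{j-1}}$. Give each leaf an independent uniform tail in $[n]^{n-t_\ell}$. Each leaf then spells a uniformly distributed path $\omega$, and we associate with it the point $x(\omega)$.

The decoder starts at the root, tests the prefixes of all $n^2$ children, and moves to the first that passes. If none passes, it moves to the first child. On reaching a leaf, it returns that leaf's point. Level $j$ needs at most $n^2(t_j-t_{j-1})$ new probes, so the total is at most $n^3$.

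Fix a leaf, condition on its path being $\omega\in\Omega$, and let $\theta\sim\mathcal N(2\lambda\phi(x(\omega)),I_d)$. The labels of the edges that branch off its route are uniform and independent of $(\omega,\theta)$. By (i) and (ii), the decoder misses the leaf with probability at most

$$\ell\,(n^{-2}+n^2n^{-4})\le2/n,$$

where the probability is over the remaining labels and $\theta$.

For a given code, call a leaf *reliable* if its miss probability over $\theta$ is at most $1/4$. By Markov's inequality, a leaf with path in $\Omega$ is reliable with conditional probability at least $1-8/n\ge1/2$. The expected number of reliable leaves is thus at least

$$\tfrac12\,n^{2\ell}\,n^{-\ell-1}\ge n^{\ell-2}.$$

Fix a code with that many. Two reliable leaves cannot share a point, because the decoder would then reach each with probability at least $3/4$ under the same law of $\theta$. Their points form an $(n^3,2\lambda)$-identifiable set. ∎

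### A.6 Proofs of Theorems 1 and 2

*Proof of Theorem 2(a).* The case $|S|=1$ is trivial. Otherwise apply Lemma 2 with $q\ge3/4$. The condition $N\ge2592\lambda^4p$ makes its error term at most $1/12$, so $X$ is recovered with probability at least $2/3$. Fact 5 gives $I_N\ge\frac1{13}\log|S|$. By Lemma 1, the value is at least $2\log|S|/(13\lambda)\ge\log|S|/(7\lambda)$. ∎

*Proof of Theorem 2(b).* For the lower bound, let $S$ be $(n,\lambda)$-identifiable with $|S|\ge2$, and let $\pi$ be uniform on $S$. Apply Fact 5 and Lemma 1 to the identifying policy itself. Its recalibrated version uses $n$ probes and has value at least $\log|S|/(7\lambda)$.

For the upper bound, write $V=V_n$. Suppose first that $V\ge80\sqrt{\log n}$. Lemma 3 gives a tree of score at least $3V/4$. Take $\lambda_0=V/4$, and let $K$ be least with $\lambda_K\ge4n/V$. Then

$$\frac{\lambda_0}2+\frac n{2\lambda_K}\le\frac V4,\qquad\sum_j\frac1{\lambda_j}\le\frac8V,\qquad K+1\le6L_n,\qquad2\lambda_K\le\frac{16n}V\le n.$$

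Lemmas 4 and 5 yield

$$\frac V2\le78\sum_{j=0}^K\frac{\log M_{n^3}(2\lambda_j)}{2\lambda_j}+\frac{1560\log n}V.$$

The last term is at most $V/4$, so

$$V\le312\sum_{j=0}^K\frac{\log M_{n^3}(2\lambda_j)}{2\lambda_j}. \tag{9}$$

Taking the largest term, we find $\lambda\in(0,n]$ with

$$\frac{\log M_{n^3}(\lambda)}\lambda\ge\frac V{CL_n}. \tag{10}$$

Suppose instead that $V<80\sqrt{\log n}$. Then $L_n\ge\max\{1,\log(n/(6400\log n))\}$, so $V/L_n$ is bounded by a universal constant. The two points in (1) form a $(1,2)$-identifiable set: probing their difference and thresholding at the midpoint succeeds with probability at least $\Phi(1)>3/4$. Hence (10) holds with $\lambda=2$.

In both cases, (10) implies the upper bound. ∎

*Proof of Theorem 1.* Take $\lambda\le n$ from (10), and let $\pi$ be uniform on a largest $(n^3,\lambda)$-identifiable set. Since $2592\lambda^4n^3\le2592\,n^7$, Theorem 2(a) applies. ∎

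### A.7 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The lower bound is immediate, since naming a point of a shortlist $S$ conveys at most $\log|S|$ nats.

For the upper bounds, take an advised policy and absorb its private randomness into $Z$. This does not change $I(Z;\theta)$. For the analysis, extend its orthonormal probes to a basis $e_1,\dots,e_d$, where $e_t$ is a function of $(Z,\eta_{<t})$ and $\eta_t=\langle\theta,e_t\rangle$. The output $\hat x$ is a function of $(Z,\eta_{\le n})$.

For each fixed value of $Z$, the map $\theta\mapsto\eta$ preserves the standard Gaussian measure. Let $\nu_t$ be the law of $\eta_t$ given $(Z,\eta_{<t})$. Data processing and the chain rule give

$$\sum_{t\le d}\mathbb E\,\mathrm{KL}(\nu_t\|\mathcal N(0,1))\le I(Z;\theta)\le b.$$

We now build a policy without advice for an objective $\theta^\circ\sim\mathcal N(0,I_d)$. It draws its own $Z$ from the marginal law, independently of $\theta^\circ$. At step $t$ it probes $e_t(Z,\eta_{<t})$ and obtains $\xi_t=\langle\theta^\circ,e_t\rangle$, which is standard normal given the past. It lets $\eta_t$ be the $\Phi(\xi_t)$-quantile of $\nu_t$. After $n$ steps it returns $\hat x(Z,\eta_{\le n})$.

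Continue this recursion to $t=d$ and put $\theta=\sum_t\eta_te_t$. Then $(Z,\theta,\hat x)$ has the same law as in the advised run, while $\theta^\circ=\sum_t\xi_te_t$. By Fact 3, the difference $\Delta=\theta-\theta^\circ$ satisfies $\mathbb E\|\Delta\|^2\le2b$. The advised value exceeds the new policy's value by

$$\mathbb E\langle\Delta,\phi(\hat x)\rangle\le\sqrt{2b}.$$

This proves the first claim.

Now let $b\ge\log2$ and $m=\lfloor e^b\rfloor\ge2$, so that $b\le2\log m$. If $|\mathcal X|\le m$, take $S=\mathcal X$ and $r=0$. Otherwise choose $m$ points one at a time, each as far as possible in feature distance from those already chosen. Call this set $S$ and its covering radius $r$. Its points are at least $r$ apart, so Fact 4 gives $r\sqrt{2b}\le CA_b$.

Replace $\hat x$ by its nearest point in $S$. Since $\theta$ and $-\theta^\circ$ are both standard Gaussian,

$$\mathbb E\langle\Delta,\phi(\hat x)\rangle\le\mathbb E\max_{x\in S}\langle\theta,\phi(x)\rangle+\mathbb E\max_{x\in S}\langle-\theta^\circ,\phi(x)\rangle+r\sqrt{2b}\le(2+C)A_b.\qquad∎$$

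*Proof of Corollary 1.* If $b<\log2$, then $V_{n,b}\le V_n+\sqrt{2\log2}\le5V_n$. Together with Theorem 3, this gives $V_{n,b}\le C\max(V_n,A_b)$ for every $b\ge0$.

If $V_n\ge A_b$, use the prior of Theorem 1, which carries no information about $\theta$. Otherwise let $\pi$ be the point mass at the best point of an optimal shortlist. It carries at most $b$ nats, and Algorithm 1 returns that point, whose expected value is $A_b$. ∎
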